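# Stochastic Gradient Coding at Rate $T^{-3}$, and a Matching Lower Bound for Tall Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed least squares with redundancy $d$, where each worker straggles independently with probability $p$. The Stochastic Gradient Coding (SGC) scheme of Bitar, Wootters and El Rouayheb has mean squared error of order $1/(dT)$ after $T$ rounds. Later codes improve the dependence on $d$ but not on $T$. We let each worker choose its scalar weight from its own past failures. For a fixed condition number and $p$ bounded away from $1$, this gives error $O(T^{-3})$ whenever a certain drift vector vanishes. The drift vanishes for pair-wise balanced schemes with rows of equal norm, and for SGC's norm-proportional replication with one row per worker.

We then prove an $\Omega(T^{-3})$ lower bound for all codes that combine current gradients with bounded, data-oblivious weights and output the last iterate. It requires the number of rows per dimension to exceed a polynomial in $T$ and the code parameters, with the rows spread over many workers. With one row per worker and polynomially many workers, the two bounds match up to constants. In a similar regime, codes that ignore the row norms and do not overshoot cannot beat $T^{-2}$.

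## I. Introduction

A master holds a matrix $X\in\mathbb R^{m\times\ell}$ with rows $x_i$, and labels $y\in\mathbb R^m$. It wants the minimizer $\beta^*$ of $\frac12\|X\beta-y\|^2$. The rows are copied to $n$ workers, $d$ times each on average, and in every round some workers fail to answer. Approximate gradient codes such as those of [1], [3]–[8] then perform an update

$$\beta_t=\beta_{t-1}-\sum_{i=1}^m\alpha_{t,i}\,\big(\langle x_i,\beta_{t-1}\rangle-y_i\big)\,x_i. \tag{1}$$

The weight $\alpha_{t,i}$ combines the step size with the encoding and decoding coefficients. It is zero if no copy of row $i$ is available in round $t$.

Scale the data so that $X^\top X\preceq I$, and put $\mu=\|X\|_F^2/m$ and $r=X\beta^*-y$. SGC [1] replicates row $i$ in proportion to $\|x_i\|^2$, uses a pair-wise balanced placement, and has the master add up the answers that arrive. Up to logarithms and conditioning, its error bound is $\rho\mu\|r\|^2/T$ with $\rho=p/(d(1-p))$. If the master chooses decoding coefficients after seeing who answered, then $\rho$ can be reduced to about $p^d$ [3], [6].

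These values of $\rho$ are optimal for a single round [6]. Over $T$ rounds, however, a weight lost in one round can be repaid in a later one. We ask how much this helps. In the regime where our bounds match, it replaces

$$\frac{\rho\mu}{T}\qquad\text{by}\qquad\frac{(\rho\mu)^2}{T^3},$$

and no further improvement is possible.

### A. Contributions

- **A faster scheme (Theorem 3).** We change only the scalar by which an SGC worker multiplies its message. For a fixed condition number and $p$ bounded away from $1$, the error is $O(\|b\|^2T^{-2}+T^{-3})$, where $b$ is an explicit drift vector. Norm-proportional replication makes $b$ zero or small (Proposition 4). This includes the random placement that [1] simulates but does not analyze.
- **A lower bound (Theorem 5).** Consider sufficiently tall matrices whose rows are spread over many workers. Every code of the form (1) with bounded, data-oblivious weights has worst-case last-iterate error $\Omega(\rho^2\mu^2/T^3)$. The weights may be negative and may depend on the entire straggler history. With one row per worker and polynomially many workers, the bound is tight (Corollary 7).
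- **The role of the row norms (Theorem 6).** In a similar regime, a code that ignores the row norms and does not overshoot has worst-case error $\Omega(\rho^2\mu^2/T^2)$. So the replication rule of [1] changes the exponent of $T$.

### B. Relationship to previous work on approximate gradient coding

The lower bounds of Wang, Liu and Shroff [7] and of Glasgow and Wootters [6] concern the error of one gradient estimate. To our knowledge, when $r\neq0$ and gradients are not recovered exactly, existing guarantees for codes of the form (1) either decay no faster than $1/T$ or stop at an error floor [1], [5], [6], [8]. We know of no earlier lower bound that covers weights chosen from the straggler history.

Methods that store gradient *vectors* across rounds are not of the form (1), and they can converge linearly [18], [19]. Our lower bounds do not apply to them.

### C. Organization

Section II gives the model and Section III the scheme. Section IV explains the results informally, and Section V states them. The proofs are in Section VI. Section VII discusses other related work.

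## II. Setup

### A. Probabilistic model of stragglers

Let $\mathcal I_{t,j}=1$ if worker $j$ answers in round $t$, and $\mathcal I_{t,j}=0$ otherwise. As in [1], these variables are independent, and each is $0$ with probability $p\in(0,1)$.

### B. Computational model

A *placement* gives worker $j$ a set $S_j$ of rows. Row $i$ is held by $d_i\ge1$ workers, and $d=\frac1m\sum_id_i$. The placement is *pair-wise balanced* if any two rows $i\ne i'$ share exactly $d_id_{i'}/n$ workers. We write $H=X^\top X$.

**Definition 1.** A *gradient code* consists of a placement and a rule for the weights in (1). It starts at $\beta_0=0$ and outputs $\beta_T$. The weight $\alpha_{t,i}$ is zero if all holders of row $i$ straggle in round $t$. The weights of round $t$ may depend on the stragglers of rounds $1,\dots,t$ and on independent random bits. The code is *data-oblivious*: it may depend on $m,\ell,n,p,T$, the row norms and given bounds on the spectrum of $H$, but not otherwise on $(X,y)$.

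We consider two classes of codes, each with its own parameter $\rho$.

- **Arbitrary decoding.** There is no further restriction. The code is *$B$-bounded* if $|\alpha_{t,i}|\le B$. We set $\rho=p^d$.
- **Fixed decoding.** The master adds the answers it receives. Thus $\alpha_{t,i}=\frac1{d_i}\sum_{j:\,i\in S_j}\mathcal I_{t,j}c_{t,j,i}$, where the coefficients $c_{t,j,i}$ are determined before round $t$. The code is *$B$-bounded* if $|c_{t,j,i}|\le B$. We set $\rho=\min\{1,p/(d(1-p))\}$.

SGC has fixed decoding, with $c_{t,j,i}$ equal to the step size divided by $1-p$.

## III. Compensated stochastic gradient coding

Assume $\kappa^{-1}I\preceq H\preceq I$. Fix an integer $s\ge0$, called the *order*. Fix also a smooth function $\varphi\ge0$ on $\mathbb R$ that is supported in $[0,\frac12]$ and has integral $3\kappa$.

The scheme runs in stages. In a stage with rounds $t=1,\dots,N$, put

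$$\gamma_t=\varphi(t/N)/N,\qquad R=\sqrt N,\qquad \Lambda=\lceil N^{1/5}\rceil .$$

For sequences that vanish for $t\le0$, define the filters

$$(\Delta u)_t=u_t-u_{t-1},\qquad (Lu)_t=\frac1R\sum_{l\ge1}\Big(1-\frac1R\Big)^{l-1}u_{t-l},\qquad F=\big(I-(I-L)^s\big)\Delta .$$

The value $(Fu)_t$ depends only on $u_1,\dots,u_{t-1}$. It can be maintained with $O(s+1)$ scalars.

- **Workers.** Worker $j$ keeps a *debt* $u_{t,j}$, which is zero at the start of the stage. In round $t$ it computes
$$c_{t,j}=u_{t-1,j}+\gamma_t+(Fu_{\cdot,j})_t$$
and sends $c_{t,j}\sum_{i\in S_j}d_i^{-1}(\langle x_i,\beta_{t-1}\rangle-y_i)x_i$. It then sets $u_{t,j}=(1-\mathcal I_{t,j})c_{t,j}$. A worker that straggles $\Lambda$ times in a row *stops*: it uses weight zero for the rest of the stage.
- **Master.** The master subtracts the sum of the received messages from $\beta_{t-1}$.
- **Stages.** Given a minimum length $N_0$, there are $\lfloor T/(2N_0)\rfloor$ stages. The $i$-th stage from the end has length $\max\{N_0,\lfloor T/(4i^2)\rfloor\}$. These lengths sum to at most $T$, and any remaining rounds are idle.

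For $s=0$ we have $F=0$, and a worker simply adds the step sizes it has missed to the current one. For every $s$, the only extra communication is one bit per round, telling the worker whether its message was used.

## IV. Summary of our main results

**Theorem 1 (Informal; see Theorem 3 and Proposition 4).** *Fix $\kappa$ and $p$. For rows of equal norm and a pair-wise balanced placement, compensated SGC of order $s$ has error*

$$O\Big(\Big(\frac\mu d+\frac1n+T^{-s}\Big)\frac{\mu\|r\|^2}{d\,T^3}\Big)$$

*after a rapidly decaying initial phase. With one row per worker and $d_i\propto\|x_i\|^2$, the same holds for unequal norms, without the term $1/n$.*

Expand the error in powers of the fluctuations of the weights. The linear term causes the $1/T$ rate of SGC. Repaying debts reduces its mean square to $O(T^{-3-s})$.

The quadratic term has a mean of order $1/T$, because a worker's weight is correlated with the displacement caused by its own debt. With one row per worker, this mean is governed by

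$$b=\sum_i\frac{\|x_i\|^2}{d_i}\,r_ix_i .$$

If $d_i\propto\|x_i\|^2$, then $b$ is a multiple of $X^\top r$, which is zero. What remains is the fluctuation of the quadratic term, whose mean square is of order $T^{-3}$.

**Theorem 2 (Informal; see Theorems 5 and 6).** *On sufficiently tall matrices spread over many workers, every bounded gradient code has worst-case error $\Omega(\rho^2\mu^2/T^3)$. If it also ignores the row norms and does not overshoot, its worst-case error is $\Omega(\rho^2\mu^2/T^2)$.*

The hard instances have two eigenvalues in the ratio $1:2$. At this ratio, once the linear term is small, the quadratic term is described by a matrix whose trace is essentially minus a sum of squares. The stragglers force this sum to be $\Omega(\rho/T)$. Norm-proportional replication removes the drift that this trace would cause. But the matrix has rank at most $T$, so its squared Frobenius norm is still $\Omega(\rho^2/T^3)$.

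## V. Theoretical results

### A. Convergence of compensated SGC

Let

$$H_j=\sum_{i\in S_j}\frac{x_ix_i^\top}{d_i},\qquad g_j=\sum_{i\in S_j}\frac{r_ix_i}{d_i},$$

so that $\sum_jH_j=H$ and $\sum_jg_j=0$. Define

$$b=\sum_jH_jg_j,\qquad G^2=\sum_j\|g_j\|^2,\qquad \eta=\Big\|\sum_jH_j^2\Big\|,\qquad\theta=\max_j\|H_j\| .$$

Since $H\preceq I$, we have $\theta^2\le\eta\le\theta$.

**Theorem 3.** *Fix $s\ge0$, $\kappa\ge1$ and $p_0<1$. There is a constant $C=C(s,\kappa,p_0)$ such that the following holds with $N_0=\lceil C\log^5(2nT)\rceil$. Suppose $p\le p_0$, $\kappa^{-1}I\preceq H\preceq I$ and $T\ge2N_0$. For every placement, compensated SGC is a $1$-bounded code with fixed decoding, and*

$$\mathbb E\|\beta_T-\beta^*\|^2\le2^{-\lfloor T/(2N_0)\rfloor}\|\beta_0-\beta^*\|^2+C\frac{p^2\|b\|^2}{T^2}+C\frac{(p^2\eta+p\theta^2+pT^{-s})\,G^2}{T^3}.$$

**Proposition 4.** *Let $H\preceq I$, and suppose that the numbers $d_i=d\|x_i\|^2/\mu$ are integers in $[1,n]$. Put $\omega=\mu/d$ and $\delta=(\max_id_i-\min_id_i)/n$.*

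1. *If each worker holds one row, then $b=0$, $G^2=\omega\|r\|^2$ and $\theta=\omega$.*
2. *If the placement is pair-wise balanced, then $\|b\|\le\delta\omega\|r\|$, $G^2\le\omega\|r\|^2$ and $\eta\le\omega+1/n$.*
3. *Suppose each row $i$ is sent independently to a uniformly random set of $d_i$ workers. Then with probability at least $0.9$,*
$$\|b\|\le(\delta+8/\sqrt n)\,\omega\|r\|,\qquad G^2\le30\,\omega\|r\|^2,\qquad\theta\le 2e/n+\omega\log_2(30n\ell).$$

### B. Lower bounds

For the next two theorems, fix any placement with $d_i=d$ for all $i$. Suppose that the rows are partitioned into *groups* of size $k$, and that no worker holds more than $K$ rows of any one group. A single group with $k=m$ is allowed. Put

$$D=K/d\ \text{ for fixed decoding},\qquad D=dK\log k\ \text{ for arbitrary decoding}.$$

**Theorem 5.** *There are absolute constants $c,C>0$ such that the following holds in either class. Let $B\ge1$ and*

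$$k\ge CB^4T^7(1+D)/\rho. \tag{2}$$

*For every $B$-bounded gradient code there are data with*

$$\ell=2m/k,\qquad\|x_i\|^2=\mu=1/k\ \text{ for all }i,\qquad\tfrac14I\preceq H\preceq I,\qquad\|y\|\le1, \tag{3}$$

*on which $\mathbb E\|\beta_T-\beta^*\|^2\ge c\rho^2\mu^2/T^3$.*

For arbitrary decoding, some upper limit on $T$ is necessary. With $n$ fixed, a master that updates only in rounds without stragglers converges linearly as $T\to\infty$. We have not optimized the exponent $7$.

Let $\bar\alpha_t=\frac1m\sum_i\alpha_{t,i}$. We say that a code *does not overshoot* if, with probability at least $0.9$,

$$0\le\prod_{t\in J}(1-\lambda\bar\alpha_t)\le2\qquad\text{for all }\lambda\in[0,1]\text{ and all intervals }J. \tag{4}$$

This holds, for example, if $0\le\bar\alpha_t\le1$ always. A code *ignores the row norms* if it does not depend on which row has which norm.

**Theorem 6.** *There are absolute constants $c,C>0$ such that the following holds in either class. Let $B\ge1$, let $k=m$ be divisible by $4$, and let $m\ge CB^6T^8(1+D)/\rho^2$. Consider a $B$-bounded code that ignores the row norms and does not overshoot. Then there are data with*

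$$H=\operatorname{diag}(\tfrac13,\tfrac23),\qquad\mu=1/m,\qquad\|x_i\|^2\in\{\tfrac23\mu,\tfrac43\mu\},\qquad\|y\|\le1, \tag{5}$$

*on which $\mathbb E\|\beta_T-\beta^*\|^2\ge c\rho^2\mu^2/T^2$.*

**Corollary 7.** *Fix $s$ and $p_0<1$, and let $p\le p_0$. Suppose there are $n=dm\le T^{s/2}$ workers with one row each, and that $T$ is large in terms of $s$ and $p_0$. The following hold with constants depending only on $s$ and $p_0$.*

1. *Assume (2). In either class, the minimax error of $B$-bounded codes over the data (3) is $\Theta(\rho^2\mu^2/T^3)$.*
2. *Consider fixed decoding with $3\mid d$, and let $m$ be as in Theorem 6. Compensated SGC with $d_i\propto\|x_i\|^2$ does not overshoot, and has error $O(\rho^2\mu^2/T^3)$ on all data (5).*

We do not determine the optimal error when $\mu$ is constant, or its dependence on $1-p$ as $p\to1$.

## VI. Proofs

### A. Proof of Theorem 3

Constants in this subsection depend only on $s,\kappa,p_0$. Fix a stage. Its length $N\ge N_0$ may be assumed to exceed any such constant. Write $e_t=\beta_t-\beta^*$ within the stage, and condition on $e_0$. With $w_{t,j}=\mathcal I_{t,j}c_{t,j}$ and $A_t=\sum_jw_{t,j}H_j$,

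$$e_t=(I-A_t)e_{t-1}-\sum_jw_{t,j}g_j. \tag{6}$$

Put $\Sigma^2=(p^2\eta+p\theta^2+pN^{-s})G^2$. We will show that

$$\mathbb E\|e_N\|^2\le\tfrac12\|e_0\|^2+Cp^2\|b\|^2N^{-2}+C\Sigma^2N^{-3}. \tag{7}$$

The $i$-th stage from the end has $N\ge T/(8i^2)$, and $\sum_i2^{-i}i^{2(3+s)}$ is finite. Iterating (7) therefore gives the bound in the theorem.

Steps 1–3 concern the rule *without stopping*. Step 4 restores it.

**Step 1: one worker.** Drop the index $j$, and let $U=(I-L)^su$. Since $w_t=c_t-u_t$,

$$\xi_t:=w_t-\gamma_t=(Fu)_t-(\Delta u)_t=-(\Delta U)_t .$$

A tilde denotes centering: $\tilde Y=Y-\mathbb EY$. Let $\partial_lY$ be the value of $Y$ at $\mathcal I_l=0$ minus its value at $\mathcal I_l=1$. The Efron–Stein inequality [22, Thm. 3.1], applied to each coordinate, gives $\mathbb E\|\tilde Y\|^2\le p\sum_l\mathbb E\|\partial_lY\|^2$.

**Lemma 8.** *There is a sequence $\psi\ge0$ with $\sum_l\psi_l\le C$ such that the following hold for $Y\in\{u,U,\xi\}$ and $t\le N$.*

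- (a) *$\|Y_t\|_{L^2}\le C\sqrt p/N$, $\ \|Y_t\|_{L^4}\le C/N$, and $\|\partial_lY_t\|_{L^4}\le\psi_{t-l}/N$.*
- (b) *$\|U_N\|_{L^2}\le C\sqrt p\,e^{-\sqrt N/4}$ and $|\mathbb E\xi_t|\le CN^{-2-s/2}$.*
- (c) *For deterministic vectors $v_t$, $\ \mathbb E\|\sum_t\tilde Y_tv_t\|^2\le CpN^{-2}\sum_t\|v_t\|^2$.*

*Proof.* Identify a causal filter with its kernel $h$, and put $\|h\|_*=\sum_{l\ge0}|h_l|e^{l/(2R)}$. This norm is submultiplicative, and $\|L\|_*\le8$. Generating functions give two identities:

- $I-L=Q\Delta$, where $Q$ has kernel $(1-1/R)^l$, $l\ge0$, of total mass $R$;
- $L\Delta$ equals $R^{-1}(I-L)$ delayed by one step.

Hence the kernel $f$ of $F=\sum_{i<s}(I-L)^iL\Delta$ satisfies $f_0=0$ and $\|f\|_*\le C/R$.

Let $a_l=p^{l/4}$ for $l\ge0$. For large $N$ we have $\|a\|_*\le C$ and $\|a\|_*\|f\|_*\le\frac12$. So the kernel

$$\psi^0=\sum_{i\ge0}a*(a*|f|)^{*i}$$

has $\|\psi^0\|_*\le C$.

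Put $\gamma'=\gamma+Fu$. Then $u_t=\sum_{i\le t}\gamma'_i\prod_{l=i}^t(1-\mathcal I_l)$, and $\gamma_i'$ is independent of $\mathcal I_i,\mathcal I_{i+1},\dots$. For $q\in\{2,4\}$, Minkowski's inequality gives the following inequality between sequences:

$$\|u\|_{L^q}\le p^{1/q}\,a*\big(\gamma+|f|*\|u\|_{L^q}\big).$$

Iterating it gives $\|u\|_{L^q}\le p^{1/q}\,\psi^0*\gamma$. In particular, $\|c_l\|_{L^4}\le C/N$.

Next, $\partial_lu_t=0$ for $t<l$, and $\partial_lu_l=c_l$. For $t>l$, the sequence $\partial_lu$ obeys the recursion for $u$ with $\gamma$ replaced by $0$. The same argument gives $\|\partial_lu_t\|_{L^4}\le C\psi^0_{t-l}/N$. Both $U$ and $\xi$ are obtained from $u$ by filters of bounded $\|\cdot\|_*$ norm. This proves (a).

The first claim in (b) follows from the exponential weight in $\|\cdot\|_*$, because $\gamma$ vanishes after time $N/2$. For the second claim, take expectations in the recursion. This shows that $\mathbb Eu$ is the convolution of $\gamma$ with a kernel dominated by $\psi^0$. Filters commute, so

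$$|\mathbb E\xi_t|\le CR^s\max|\Delta^{s+1}\gamma|\le CN^{-2-s/2}.$$

For (c), Efron–Stein bounds the left side by $pN^{-2}\sum_l(\sum_t\psi_{t-l}\|v_t\|)^2$. Now apply Young's convolution inequality. ∎

**Step 2: the linear term.** Let $P_{t,i}=\prod_{i<l\le t}(I-\gamma_lH)$. Then $\|P_{t,i}\|\le1$, and $\|P_{N,0}\|\le e^{-2}$ because $\sum_t\gamma_t\ge2\kappa$. Define

$$e^\circ_0=0,\qquad e_t^\circ=(I-\gamma_tH)e^\circ_{t-1}-\sum_jw_{t,j}g_j .$$

The workers' weight sequences are i.i.d. and $\sum_jg_j=0$. Therefore $\sum_jw_{t,j}g_j=-\sum_j(\Delta\tilde U_{\cdot,j})_t\,g_j$. Summation by parts gives $e^\circ_t=\sum_jV_{t,j}g_j$, where

$$V_{t,j}=\tilde U_{t,j}I-Z_{t,j},\qquad Z_{t,j}=\sum_{i\le t}\tilde U_{i-1,j}\,\gamma_iHP_{t,i}.$$

These matrices are centered and independent across $j$. By Lemma 8, for any fixed vector $g$,

$$\|Z_{t,j}g\|_{L^2}\le C\sqrt p\,N^{-3/2}\|g\|,\qquad\|V_{t,j}g\|_{L^2}\le C\sqrt p\,N^{-1}\|g\|. \tag{8}$$

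At $t=N$ we can do better. For $i\in\mathbb Z$, let $\Phi_i=\gamma_iHP_{N,i}=P_{N,i}-P_{N,i-1}$. The discrete Leibniz rule and induction on $q$ give $\|\Delta^q\Phi\|\le CN^{-q-1}$ for $q\le s$. Moving the filter $(I-L)^s=Q^s\Delta^s$ from $u$ onto $\Phi$, we obtain

$$Z_{N,j}=\sum_{1\le i\le N/2}\tilde u_{i-1,j}\Phi_i'\qquad\text{with}\qquad\|\Phi'_i\|\le CR^sN^{-s-1}.$$

Parts (b) and (c) of Lemma 8 now give

$$\mathbb E\|e_N^\circ\|^2\le CpG^2N^{-3-s}. \tag{9}$$

**Step 3: the quadratic term.** Let

$$Y_t=(A_t-\gamma_tH)e^\circ_{t-1}=\sum_{j,j'}\xi_{t,j}H_jV_{t-1,j'}g_{j'} .$$

By (6),

$$e_t-e_t^\circ=(I-A_t)(e_{t-1}-e^\circ_{t-1})-Y_t. \tag{10}$$

**Lemma 9.** *For any set $J$ of rounds and deterministic matrices $W_t$ with $\|W_t\|\le1$,*

$$\Big\|\sum_{t\in J}W_tY_t\Big\|_{L^2}\le CN^{-2}\big(|J|\,p\|b\|+\sqrt{|J|}\,\Sigma\big).$$

*Proof.* Write $\xi=\mathbb E\xi+\tilde\xi$ and split the sum into four parts.

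*The mean of $\xi$.* This part is $\sum_{t\in J}(\mathbb E\xi_t)W_tHe^\circ_{t-1}$. By Lemma 8(b) and (8), its $L^2$ norm is at most $C|J|\sqrt p\,GN^{-3-s/2}$.

*Distinct workers.* For $j\ne j'$, let $\Theta_{jj'}=\sum_{t\in J}\tilde\xi_{t,j}W_tH_jV_{t-1,j'}g_{j'}$. It has mean zero given either worker alone, so terms belonging to distinct unordered pairs are orthogonal. Condition on worker $j'$ and apply Lemma 8(c), followed by (8):

$$\mathbb E\Big\|\sum_{j\ne j'}\Theta_{jj'}\Big\|^2\le\frac{Cp}{N^2}\sum_{t\in J}\sum_{j,j'}\mathbb E\|H_jV_{t-1,j'}g_{j'}\|^2\le\frac{C|J|\,p^2\eta\, G^2}{N^4}.$$

*The mean of the terms with $j=j'$.* Before multiplication by $W_t$, round $t$ contributes

$$\operatorname{Cov}(\xi_t,U_{t-1})\,b-\sum_jH_j\,\mathbb E[\tilde\xi_{t,j}Z_{t-1,j}g_j].$$

For any vectors $v_j$ we have $\|\sum_jH_jv_j\|^2\le\eta\sum_j\|v_j\|^2$. By Cauchy–Schwarz and (8), the displayed vector therefore has norm at most $Cp\|b\|N^{-2}+Cp\sqrt\eta\,GN^{-5/2}$.

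*The fluctuation of the terms with $j=j'$.* These terms are independent across $j$. In operator norm, Lemma 8(a) gives $\|V_t\|_{L^4}\le C/N$ and $\|\partial_lV_t\|_{L^4}\le C(\psi_{t-l}+1/N)/N$. Hence

$$\|\partial_l(\tilde\xi_tV_{t-1})\|_{L^2}\le CN^{-2}\big(\psi_{t-l}+\psi_{t-1-l}+1/N\big).$$

By the Efron–Stein and Young inequalities, worker $j$ contributes variance at most $Cp|J|N^{-4}\theta^2\|g_j\|^2$.

Add the four bounds and use $|J|\le N$. ∎

**Step 4: stopping, and conclusion.** Until a worker stops, $c_t$ is a sum of at most $\Lambda$ consecutive terms $\gamma_i'$. Since $\sum_l|f_l|\le C/R$ and $\Lambda/R\to0$, induction on $t$ gives

$$|c_t|,\ |u_t|,\ |U_t|\le\frac{C\Lambda}N,\qquad c_t\ge-\frac{C\Lambda^2}{RN}\ge-\frac1N .$$

So the actual scheme is $1$-bounded, and $-I/N\preceq A_t\preceq I$ always. All the products $\Pi_{N,t}=(I-A_N)\cdots(I-A_{t+1})$ therefore have norm at most $3$.

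The probability that some worker stops is at most $nNp^\Lambda$. By the choice of $N_0$, this is at most $p(2nT)^{-s-10}$. On this event, (6) gives $\|e_N\|\le3\|e_0\|+C\Lambda\sqrt n\,G$. The event thus contributes at most $\frac14\|e_0\|^2+CpG^2N^{-3-s}$ to (7).

Now suppose that no worker stops, so that the scheme agrees with the process of Steps 1–3. Let $\Gamma_t=\sum_jU_{t,j}H_j$. Both $\Gamma_t$ and $A_t$ have norm at most $C\Lambda/N$, and

$$\Pi_{N,t}-P_{N,t}=\sum_{l>t}\Pi_{N,l}(\Gamma_l-\Gamma_{l-1})P_{l-1,t}.$$

The outer factors change by $O(\Lambda/N)$ when $l$ increases by one. Summation by parts therefore bounds this difference by $C\Lambda^2/N\le CN^{-1/2}$. Unrolling (10), we get

$$\|e_N\|\le(e^{-2}+CN^{-1/2})\|e_0\|+\|e_N^\circ\|+\Big\|\sum_tP_{N,t}Y_t\Big\|+CN^{-1/2}\sum_t\|Y_t\| .$$

Apply (9) to the second term. Apply Lemma 9 with $J=\{1,\dots,N\}$ to the third term, and with $J=\{t\}$ to each summand of the last. The right side then has $L^2$ norm at most

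$$\tfrac14\|e_0\|+Cp\|b\|/N+C\Sigma N^{-3/2}.$$

This proves (7), and with it Theorem 3. ∎

### B. Proof of Proposition 4

Note that $\|x_i\|^2=\omega d_i$ and $X^\top r=0$. Part 1 follows at once.

Let $n_{ii'}$ be the number of workers holding both rows $i$ and $i'$. In part 2,

$$\frac{n_{ii'}}{d_id_{i'}}=\frac1n+\mathbf 1_{i=i'}\Big(\frac1{d_i}-\frac1n\Big).$$

With $\Omega=\operatorname{diag}(\omega(1-d_i/n))$, it follows that

$$G^2=r^\top\Omega r,\qquad\sum_jH_j^2=H^2/n+X^\top\Omega X,\qquad b=X^\top\Omega r .$$

The last expression does not change if a multiple of $I$ is subtracted from $\Omega$. This proves part 2.

In part 3, the same three formulas hold in expectation. For distinct unordered pairs $i\ne i'$, the variables $n_{ii'}$ are uncorrelated, and each has variance at most $d_id_{i'}/n$. Thus

$$\mathbb E\|b-\mathbb Eb\|^2\le\sum_{i<i'}\frac{\langle x_i,x_{i'}\rangle^2\,\|r_{i'}x_i+r_ix_{i'}\|^2}{n\,d_id_{i'}}\le\frac{2\omega^2\|r\|^2}n .$$

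By Markov's inequality, the bounds on $b$ and $G^2$ each fail with probability at most $1/30$.

Each $H_j$ is a sum of independent positive semidefinite matrices of norm at most $\omega$, with total mean $H/n$. For such a sum, the matrix Chernoff bound [24, Thm. 1.1] gives $\Pr(\|H_j\|\ge x)\le\ell\,(e/(nx))^{x/\omega}$ for $x\ge e/n$. A union bound over $j$ shows that the bound on $\theta$ fails with probability at most $1/30$. ∎

### C. Proof of Theorem 5

Constants are now absolute. We use two lemmas. The first says that the stragglers push each weight vector out of the span of the earlier ones.

**Lemma 10.** *Fix a subset $\mathcal A$ of one group, and restrict all vectors to $\mathcal A$. Let*

$$\mathcal V_t=\operatorname{span}(\mathbf 1,\alpha_1,\dots,\alpha_{t-1}),\qquad\delta_t=\frac{\operatorname{dist}(\alpha_t,\mathcal V_t)}{\sqrt k},\qquad\sigma_t=\frac1k\sum_{i\in\mathcal A}\alpha_{t,i}.$$

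*For a $B$-bounded code, with probability at least $0.99$,*

$$\delta_t\ge\tfrac13\sqrt\rho\,|\sigma_t|-CB\sqrt{DT/k}\qquad\text{for all }t\le T.$$

*Proof.* Condition on the code's random bits and on the rounds before $t$. Then $\mathcal V_t$ is a fixed space of dimension at most $T$. It suffices to obtain failure probability at most $1/(100T)$ in round $t$.

*Fixed decoding.* Here $\alpha_t=W\mathcal I_t$ for a fixed matrix $W$. Its entries have size at most $B/d$, and it has at most $d$ nonzero entries per row and $K$ per column. So $\|W\|^2\le DB^2$. Projecting out $\mathcal V_t$ removes at most $T\|W\|^2$ from $\|W\|_F^2$. Using Cauchy–Schwarz in each row,

$$k\,\mathbb E\delta_t^2\ge p(1-p)\|W\|_F^2-TDB^2\ge\rho\|\mathbb E\alpha_t\|^2-TDB^2\ge\rho k(\mathbb E\sigma_t)^2-TDB^2 .$$

A convex $\lambda$-Lipschitz function of independent $[0,1]$-valued variables has variance at most $\lambda^2$ [22, Thm. 3.17]. Hence $\delta_t$ and $\sigma_t$ both have variance at most $DB^2/k$. Chebyshev's inequality finishes this case.

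*Arbitrary decoding.* Let $\mathcal Z\subseteq\mathcal A$ be the set of rows whose holders all straggle. Each row lies in $\mathcal Z$ with probability $\rho$. Each row shares a worker with at most $dK$ rows of the group, itself included.

For a fixed $E\subseteq\mathcal A$, Janson's lower-tail inequality [23, Thm. 2.14] therefore gives $\Pr(|E\cap\mathcal Z|\le\rho|E|-z)\le\exp(-z^2/(2dK\rho|E|))$. In particular,

$$\Pr\big(|E\cap\mathcal Z|<\rho|E|/2-x\big)\le e^{-x/(dK)} .$$

The sets $\{i:v_i>1\}$ with $v\in\mathcal V_t$ have VC dimension at most $T$. By Sauer's lemma, there are at most $(k+1)^{2T}$ sets of the form $\{i:v_i^2>z\}$ with $v\in\mathcal V_t$ and $z>0$. So, with the required probability, all of these sets satisfy $|E\cap\mathcal Z|\ge\rho|E|/2-CDT$.

Let $v\in\mathcal V_t$ be the point nearest to $\alpha_t$, and let $\hat v$ be $v$ with its entries clipped to $[-B,B]$. The vector $\alpha_t$ vanishes on $\mathcal Z$. Integrating over $z\in[0,B^2]$, we obtain

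$$k\delta_t^2\ge\|\alpha_t-\hat v\|^2\ge\sum_{i\in\mathcal Z}\hat v_i^2\ge\frac\rho2\|\hat v\|^2-CDTB^2 .$$

It follows that $\rho k\sigma_t^2\le\rho\|\alpha_t\|^2\le6k\delta_t^2+CDTB^2$. ∎

The second lemma is where the eigenvalue ratio $1:2$ enters.

**Lemma 11.** *Let $z_t$ be vectors and $h_t$ real numbers, for $t_0\le t\le T$. Put*

$$\phi_{t_0-1}=0,\quad\phi_t=(1-h_t)\phi_{t-1}+z_t,\quad\pi_t=\prod_{t<l\le T}(1-2h_l),\quad M=\sum_t\pi_t\phi_{t-1}z_t^\top .$$

*Then $2\operatorname{tr}M=\|\phi_T\|^2-\sum_t\pi_t\|\phi_t-\phi_{t-1}\|^2$.*

*Proof.* We have

$$\|\phi_t\|^2=(1-2h_t)\|\phi_{t-1}\|^2+2\langle\phi_{t-1},z_t\rangle+\|\phi_t-\phi_{t-1}\|^2.$$

Multiply by $\pi_t$ and sum over $t$. ∎

**The instance.** Give each group its own two coordinates, so that the groups evolve separately. It suffices to find, for each group, rows satisfying (3) whose expected error is at least $c\rho^2/(k^2T^3)$ under independent uniform labels $\pm1/\sqrt k$. We can then rescale the labels to $\pm1/\sqrt m$, sum over the $m/k$ groups, and fix the labels.

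Fix a group. Put each of its rows in $\mathcal A$ independently with probability $\frac14$, and draw independent uniform signs $\varepsilon_i$. Let

$$x_i=\frac{(1,0)}{\sqrt k}\quad(i\in\mathcal A),\qquad x_i=\frac{(1,\sqrt8\,\varepsilon_i)}{3\sqrt k}\quad(i\notin\mathcal A).$$

All rows have the same norm, so the weights are independent of $\mathcal A$, the signs and the labels. We write $H$ for this group's $2\times2$ block. Put $h_t=\frac1{3k}\sum_i\alpha_{t,i}$. Then

$$A_t:=\sum_i\alpha_{t,i}x_ix_i^\top=\begin{pmatrix}h_t+\tau_t&\nu_t\\ \nu_t&2h_t-\tau_t\end{pmatrix},$$

where

$$\tau_t=\tfrac89\big(\sigma_t-\tfrac34h_t\big),\qquad\nu_t=\frac{\sqrt8}{9k}\sum_{i\notin\mathcal A}\varepsilon_i\alpha_{t,i}.$$

**Typical events.** Let $\epsilon=C_0TB/\sqrt k$ for a large constant $C_0$. By (2), we may take $\epsilon$ smaller than any absolute constant. With probability at least $0.9$ over the weights and $\mathcal A$, the following all hold.

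- (E1) The conclusion of Lemma 10 holds.
- (E2) $\sum_t|\tau_t|\le\epsilon$ and $\big||\mathcal A|/k-\frac14\big|\le\epsilon$.
- (E3) For all vectors $v_1,\dots,v_T$,
$$\frac1k\sum_{i\in\mathcal A}\Big\|\sum_t\alpha_{t,i}v_t\Big\|^2\le\frac1k\sum_{i\notin\mathcal A}\Big\|\sum_t\alpha_{t,i}v_t\Big\|^2+\epsilon^2\sum_t\|v_t\|^2 .$$

Event (E2) follows from second moments and Markov's inequality. For (E3), define

$$a_i=(\alpha_{t,i})_t/\sqrt k,\qquad\Gamma=\sum_ia_ia_i^\top+\epsilon^2I,\qquad\hat a_i=\Gamma^{-1/2}a_i .$$

Then $\sum_i\|\hat a_i\|^2\le T$ and $\|\hat a_i\|^2\le TB^2/(k\epsilon^2)$. Hence

$$\mathbb E\Big\|\sum_i\big(\mathbf 1_{i\in\mathcal A}-\tfrac14\big)\hat a_i\hat a_i^\top\Big\|_F^2\le\sum_i\|\hat a_i\|^4\le C_0^{-2}.$$

So $\sum_{i\in\mathcal A}a_ia_i^\top\preceq\frac12\Gamma$ with probability at least $0.99$, and this implies (E3).

Fix weights and a set $\mathcal A$ satisfying (E1)–(E3). By Markov's inequality again, with probability at least $0.99$ over the signs:

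- (E4) $\sum_t|\nu_t|\le\epsilon$ and $|H_{12}|\le\epsilon$.

On these events, $H=\operatorname{diag}(\frac13,\frac23)+O(\epsilon)$, so $\frac14I\preceq H\preceq I$.

Let $\Pi_{l,t}=(I-A_l)\cdots(I-A_{t+1})$, with entries $\Pi^{ab}_{l,t}$. Then $\beta_T=\sum_{t,i}\alpha_{t,i}\Pi_{T,t}x_iy_i$ and $\beta^*=H^{-1}\sum_ix_iy_i$. Let $\mathrm{err}$ be the mean of $\|\beta_T-\beta^*\|^2$ over the labels. Keeping only coordinate $a\in\{1,2\}$ and the labels in $\mathcal A$, we get

$$\mathrm{err}\ge\frac1{k^2}\sum_{i\in\mathcal A}\Big(\sum_t\alpha_{t,i}\Pi_{T,t}^{a1}-(H^{-1})_{a1}\Big)^2. \tag{11}$$

**Codes that barely move.** Suppose $\sum_t|h_t|<\frac18$. Then $|\Pi_{T,t}^{11}|\le2$ and $\sum_t|\sigma_t|\le0.1$, whereas $(H^{-1})_{11}|\mathcal A|/k\ge0.4$. Cauchy–Schwarz in (11) gives $\mathrm{err}\ge0.04/k$, which is more than we need.

**The final window.** Otherwise, let $t_0$ be the last time such that $\sum_{t\ge t_0}|h_t|\ge\frac18$. Then $\sum_{t>t_0}|h_t|<\frac18$. For $t\ge t_0$, let $z_t$ be the component of $\alpha_t|_{\mathcal A}/\sqrt k$ orthogonal to $\mathcal V_{t_0}$. Applying this projection in (11) removes the constant term and all earlier rounds:

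$$\mathrm{err}\ge\frac1k\Big\|\sum_{t\ge t_0}\Pi_{T,t}^{a1}z_t\Big\|^2. \tag{12}$$

The matrices in (12) involve only rounds after $t_0$, where the steps are small. This is why no assumption on the step sizes is needed beyond $B$-boundedness.

Define $\phi_t,\pi_t,M$ as in Lemma 11, and let $\zeta^2=\sum_{t\ge t_0}\|\phi_t-\phi_{t-1}\|^2$. Then

$$\tfrac34\le\pi_t\le2,\qquad\|\phi_t\|\le\sqrt T\zeta,\qquad\sum_t\|z_t\|\le2\sqrt T\zeta .$$

The vector $\phi_t-\phi_{t-1}$ differs from $\alpha_t|_{\mathcal A}/\sqrt k$ by an element of $\mathcal V_t$, so its norm is at least $\delta_t$. By (E1), (E2) and (2), we have $\sum_{t\ge t_0}\delta_t\ge c\sqrt\rho$. Therefore

$$\zeta^2\ge c\rho/T. \tag{13}$$

For $t_0\le t\le l$, the matrix $\Pi_{l,t}$ is within $O(\epsilon)$ of the diagonal matrix obtained by setting $\tau=\nu=0$. We distinguish two cases.

*Case 1: $\|\phi_T\|\ge\zeta/2$.* Here

$$\sum_{t\ge t_0}\Pi^{11}_{T,t}z_t=\phi_T+O(\epsilon\sqrt T\zeta).$$

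By (2), this has norm at least $\zeta/4$. Then (12) and (13) give $\mathrm{err}\ge c\rho/(kT)$, which is again more than we need.

*Case 2: $\|\phi_T\|<\zeta/2$.* Lemma 11 gives $|\operatorname{tr}M|\ge\zeta^2/4$. Since $M$ has rank at most $T$,

$$\|M\|_F^2\ge\frac{(\operatorname{tr}M)^2}T\ge\frac{\zeta^4}{16T}.$$

Unrolling the recursion for the lower-left entry gives the exact formula

$$\Pi^{21}_{T,t}=-\sum_{l>t}\nu_l\,\Pi^{11}_{l-1,t}\prod_{l'>l}(1-2h_{l'}+\tau_{l'}).$$

Hence, on (E4),

$$\sum_{t\ge t_0}\Pi_{T,t}^{21}z_t=-Y+O(\epsilon^2\sqrt T\zeta),\qquad Y=\sum_{l\ge t_0}\nu_l\pi_l\phi_{l-1}. \tag{14}$$

The vector $Y$ is a linear combination of the signs with fixed vector coefficients. Apply (E3) with $v_l=\pi_l\phi_{l-1}$ for $l\ge t_0$ and $v_l=0$ otherwise. The left side of (E3) is then at least $\|M\|_F^2$, because $z_l$ is a projection of $\alpha_l|_{\mathcal A}/\sqrt k$. Thus

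$$\mathbb E\|Y\|^2=\frac8{81k^2}\sum_{i\notin\mathcal A}\Big\|\sum_l\alpha_{l,i}v_l\Big\|^2\ge\frac8{81k}\Big(\frac{\zeta^4}{16T}-4\epsilon^2T^2\zeta^2\Big)\ge\frac{c\,\zeta^4}{kT}.$$

The last step uses (13) and $k\ge CB^2T^6/\rho$.

A random-sign sum in Euclidean space satisfies $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. By the Paley–Zygmund inequality, $\|Y\|^2\ge\frac12\mathbb E\|Y\|^2$ with probability at least $\frac1{12}$. When this and (E4) both hold, the remainder in (14) has norm at most $\|Y\|/2$, by (13) and $k\ge CB^4T^7/\rho$. Then (12) gives

$$\mathrm{err}\ge\frac{c\,\zeta^4}{k^2T}\ge\frac{c'\rho^2}{k^2T^3}.$$

Altogether, with probability at least $0.9\,(\frac1{12}-0.01)$, the rows satisfy (3) and $\mathrm{err}\ge c\rho^2/(k^2T^3)$. So some fixed choice of rows satisfying (3) has the required expected error. ∎

### D. Proof of Theorem 6

Let $(\chi_i)$ be a uniformly random arrangement of $m/2$ zeros, $m/4$ copies of $\sqrt2$ and $m/4$ copies of $-\sqrt2$. Put

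$$x_i=\frac{(\chi_i,\sqrt2)}{\sqrt{3m}},\qquad y_i=\frac{\chi_i^2-1}{\sqrt m}.$$

Then (5) holds and $\beta^*=0$. We also use the labels $y'=X(1,0)^\top$, which satisfy (5) as well.

Fix weights that satisfy (4) and the conclusion of Lemma 10 with $\mathcal A=[m]$. This event has probability at least $0.89$. It suffices to show that the mean squared errors for $y$ and $y'$, averaged over $\chi$, sum to at least $c\rho^2/(m^2T^2)$.

Let $h_t=\bar\alpha_t/3$, $\xi_t=\alpha_t-\bar\alpha_t\mathbf 1$ and $z_t=\xi_t/\sqrt m$. With labels $y$, the update is

$$\beta_t=\big(I-h_t\operatorname{diag}(1,2)-E_t\big)\beta_{t-1}+v_t,\qquad E_t=\sum_i\xi_{t,i}x_ix_i^\top,\quad v_t=\sum_i\xi_{t,i}x_iy_i .$$

Both $E_t$ and $v_t$ have mean zero. Put $\nu_t=\frac1m\sum_i\xi_{t,i}\chi_i$. Since $\chi_i^3-\chi_i=\chi_i$,

$$E_t^{21}=\frac{\sqrt2}3\nu_t,\qquad E_t^{22}=0,\qquad v_t^1=\frac{\nu_t}{\sqrt3},\qquad\mathbb E\,\nu_t\nu_l=\frac{\langle z_t,z_l\rangle}{m-1}. \tag{15}$$

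Expand $\beta_T$ by degree in the variables $(E_t,v_t)$, and let $\mathcal S=\sum_t(\|E_t\|+\|v_t\|)$. By (4), for $q\le2$ the terms of degree greater than $q$ have total norm at most $C\mathcal S^{q+1}e^{2\mathcal S}$.

Each entry of $E_t$ or $v_t$ is a combination of at most three sums sampled without replacement from the entries of $\xi_t$. Hoeffding's inequality holds for such sums [25], so $\mathcal S$ is sub-Gaussian at scale $CTB/\sqrt m$. The remainder after degree $q$ thus has $L^2$ norm $O((TB/\sqrt m)^{q+1})$.

Suppose first that $\sum_t|h_t|<\frac18$. The same expansion with labels $y'$ shows that the error has $L^2$ norm at least $\frac78-O(TB/\sqrt m)$, and we are done.

Otherwise, define $\phi_t,\pi_t,M$ by Lemma 11, starting from time $1$. By (4), every $\pi_t$ is nonnegative. In the final window, defined as before, we have $\pi_t\ge\frac34$. As in (13),

$$\Psi:=\sum_t\pi_t\|\phi_t-\phi_{t-1}\|^2\ge c\rho/T .$$

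If $\|\phi_T\|^2\ge\Psi/2$, consider the first coordinate of the linear term. By (15), its mean square is

$$\frac{\|\phi_T\|^2}{3(m-1)}\ge\frac{c\rho}{mT}.$$

The remainder has $L^2$ norm $O(T^2B^2/m)$, which is negligible in comparison.

If $\|\phi_T\|^2<\Psi/2$, then $|\operatorname{tr}M|\ge\Psi/4$ by Lemma 11. The linear term has mean zero. By (15), the second coordinate of $\mathbb E\beta_T$ equals

$$-\frac{\sqrt2}{3\sqrt3}\cdot\frac{\operatorname{tr}M}{m-1}+O\big(T^3B^3m^{-3/2}\big).$$

Since $m\ge CB^6T^8/\rho^2$, its absolute value is at least $c\rho/(mT)$. Jensen's inequality completes the proof. ∎

### E. Proof of Corollary 7

The lower bound in part 1 is Theorem 5. For the upper bounds, use order $s$ and $\kappa=4$. The hypotheses give $\rho\ge\mu\ge T^{-s/2}$, and so $T^{-s}\le\rho\mu$. Also $\|\beta^*\|\le2$ and $N_0=O(\log^5T)$. The first term in Theorem 3 is therefore $O(T^{-2s-3})$, which is $O(\rho^2\mu^2/T^3)$.

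By part 1 of Proposition 4, the other terms are at most

$$C\,p\omega\,(p\omega+\omega^2+T^{-s})/T^3 .$$

For fixed decoding, $p\omega\le\rho\mu$ and $\omega^2\le\rho\mu$, which gives the claimed bound. For arbitrary decoding, treat the $d$ holders of a row as a single worker that straggles with probability $p^d$. The same expression then applies with $p$ replaced by $\rho$ and $\omega$ by $\mu$.

It remains to check (4) in part 2. By Step 4 in the proof of Theorem 3, with probability at least $0.9$ no worker ever stops. In that case a worker's weights have positive sum over each whole stage, and sum at least $-C\Lambda/N$ over any interval within a stage. Their sum over any interval of rounds is therefore at least $-\log2$. Finally, $\bar\alpha_t$ is a fixed convex combination of the workers' weights, and $\bar\alpha_t\le1$. This gives (4). ∎

## VII. Related work

**Gradient coding.** Tandon et al. [2] introduced exact gradient coding. Approximate codes were developed in [3]–[7], and Song and Choi [8] optimize unbiased codes for unequal straggling probabilities. Pair-wise balanced placement and norm-proportional replication come from [1]. Recent schemes that carry error vectors [20] or pipeline gradients [21] across rounds lie outside Definition 1.

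**Compensation for erasures.** Passing an erased coefficient on to later ones is the method of Boufounos, Oppenheim and Goyal [9] for linear frame expansions. Our filter of order $s$ follows higher-order sigma-delta modulation [10]. In the linear setting of [10], raising the order keeps improving the rate. Theorem 5 shows that in gradient coding the quadratic term ends this improvement. Wang and Ji [11] choose scalar weights from a client's participation history, in order to correct for unknown participation probabilities. The summation by parts in Step 2 is the usual device in analyses of error feedback [12].

**Other work on stochastic gradient descent.** The closest analogue of our bounds is random reshuffling. On quadratics, its error with a constant step size has terms of order $T^{-2}$ and $T^{-3}$ in the number of epochs, up to logarithms, and both are necessary [14], [15]. A drift of the form $\sum_jH_jg_j$ was identified in that setting by Gürbüzbalaban, Ozdaglar and Parrilo [13]. Shaw and Whalley [17] reduce the bias by adding momentum. Cha, Lee and Yun [16] prove lower bounds for arbitrary permutations with a constant step size. In those works the algorithm decides which gradients it sees. Here the stragglers decide, the drift is removed by the choice of replication, and the lower bound of Theorem 5 allows any bounded schedule of signed weights.
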